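# One Neuron per Split: A Simple Proof that Collaboration-Aware Graph Convolution Goes Beyond 1-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaboration-Aware Graph Convolution (CAGC) weighs each message in a user-item graph by a topological score, the Common Interacted Ratio (CIR). The main theorem of Wang, Zhao, Zhang and Derr states that CAGC with a multilayer perceptron (MLP) is strictly more expressive than the 1-Weisfeiler-Lehman (1-WL) test. Their proof rests on discretized embeddings, an injective encoding of multisets and universal approximation. We give a proof that uses none of these and no external result. Whenever two nodes share an embedding but receive different messages, we add one ReLU neuron that separates them. On $n$ nodes this stops in fewer than $n$ steps, and the stopping condition yields both halves of the theorem.

**Keywords:** graph neural networks, recommender systems, Weisfeiler-Lehman test

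## 1 Introduction

Graph neural networks (GNNs) for recommendation compute embeddings by passing messages along the bipartite graph of user-item interactions [8]. Ordinary message-passing distinguishes no more graphs than 1-WL [10, 15]. Wang et al. [13] introduce CIR-based edge weights to exceed this limit. Their Theorem 2 asserts that sufficiently many CAGC layers, with an MLP as the combining function, are strictly more expressive than 1-WL. The gain is witnessed by neighborhoods that are subtree-isomorphic but not bipartite-subgraph-isomorphic.

The hard part is to show that the network loses nothing against 1-WL. The usual method makes each layer an injective hash of multisets, and [13] imports such a hash from [14] before appealing to universal approximation. Proofs that build the network directly maintain linear independence of the embeddings from round to round [3, 6, 10]. The simplest of these known to us [3] works over $\mathbb{Q}$ and studies the zeros and Taylor coefficients of analytic functions.

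We observe that no hash has to be designed, because collisions can be removed one at a time. Our contributions are the following:

- **Separation by One Neuron:** The only property of MLPs we use is that one neuron separates two given multisets. This follows by looking at a longest vector.
- **Proof by Counting Classes:** Each added neuron increases the number of distinct embeddings. This count replaces the injective hash, and the resulting MLP is exact and shared by all layers.
- **One Witness for Four Metrics:** A pair of ten-node graphs gives strictness for all four CIR variants of [13], whose proof treats the Jaccard variant.

Section 2 prepares the two ingredients, and Section 3.1 proves the theorem. Nothing after Section 3.1 is needed for the proof.

## 2 Analysis on Distinguishing Power

All graphs are finite, simple and bipartite. Node $i$ has neighbor set $\mathcal N_i$, degree $d_i$ and layer-$l$ embedding $\mathbf e_i^l$. Double braces denote multisets. Following [13, Appendix A.1], let

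$$s(j,k)=\frac{|\mathcal N_j\cap\mathcal N_k|}{f(j,k)},$$

where $f(j,k)$ is $|\mathcal N_j\cup\mathcal N_k|$, $\sqrt{|\mathcal N_j\cup\mathcal N_k|}$, $1$ or $d_jd_k$ for the variants JC, SC, CN and LHN, respectively. Fix any one of them. For $j\in\mathcal N_i$, the CIR and the two edge weights are

$$\phi_i(j)=\frac1{d_i}\sum_{k\in\mathcal N_i}s(j,k),\qquad a_{ij}=\gamma_i\frac{\phi_i(j)}{\sum_{k\in\mathcal N_i}\phi_i(k)},\qquad b_{ij}=\frac1{\sqrt{d_id_j}}.$$

As in [13], $\gamma_i$ is either a positive constant or $\sum_{j\in\mathcal N_i}b_{ij}$.

Equation (7) of [13] displays the convolution as

$$\mathbf e_i^{l+1}=\sum_{j\in\mathcal N_i}g(a_{ij},b_{ij})\,\mathbf e_j^l. \tag{1}$$

In the MLP case, Lemma 1 and the proof of Theorem 2 in [13] let $g$ read the embeddings as well, through the pairs $(a_{ij},\mathbf e_j^l)$ and $(b_{ij},\mathbf e_j^l)$. We work in that setting and need only the first kind of pair:

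$$\mathbf e_i^{l+1}=\sum_{j\in\mathcal N_i}g(a_{ij},\mathbf e_j^l). \tag{2}$$

Section 3.2 also covers Eq. (1) as displayed, with a ReLU transformation before each convolution. Some nonlinearity in the embeddings is necessary: for a purely linear stack of Eq. (1), the assertion is false (Appendix A.1).

Nodes in [13] carry no semantic features, so 1-WL starts from a constant color $c^0$ and sets

$$c_i^{l+1}=\big(c_i^l,\{\!\{c_j^l: j\in\mathcal N_i\}\!\}\big).$$

Labeled nodes are treated in Section 3.2. The test *distinguishes* two nodes if their colors differ in some round, and two graphs if their multisets of colors do. For a network, we compare the output embeddings in the same way.

The proof depends on two questions:

- **$Q_1$:** How does an MLP tell two neighborhoods apart?
- **$Q_2$:** When does CIR reveal structure that 1-WL misses?

### 2.1 How does an MLP tell two neighborhoods apart?

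A *neuron* is a function $\nu(\mathbf x)=\max(0,\mathbf w^\top\mathbf x-t)$.

**Lemma 1.** *For any two different finite multisets $X,Y$ in $\mathbb R^m$, some neuron $\nu$ satisfies $\sum_{\mathbf x\in X}\nu(\mathbf x)\ne\sum_{\mathbf y\in Y}\nu(\mathbf y)$.*

*Proof.* Cancel common elements, so that $X$ and $Y$ are disjoint and not both empty. Let $\mathbf w$ be a longest remaining vector. Every remaining $\mathbf y\neq\mathbf w$ satisfies

$$2\,\mathbf w^\top\mathbf y=\|\mathbf w\|^2+\|\mathbf y\|^2-\|\mathbf w-\mathbf y\|^2<2\|\mathbf w\|^2 .$$

Choose $t$ below $\|\mathbf w\|^2$ and above all these values $\mathbf w^\top\mathbf y$. Then $\nu$ has a positive sum over the multiset containing $\mathbf w$, and sum zero over the other. ∎

This gives **$A_1$:** *one neuron is enough for any given pair.*

### 2.2 When does CIR reveal structure that 1-WL misses?

**Definition 1** ([13, 14]). The neighborhoods of $u$ and $u'$ are **subtree-isomorphic** if an embedding-preserving bijection $\mathcal N_u\cup\{u\}\to\mathcal N_{u'}\cup\{u'\}$ sends $u$ to $u'$. They are **bipartite-subgraph-isomorphic** if an embedding-preserving isomorphism between the subgraphs induced by their two-hop balls sends $u$ to $u'$.

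Take users $1,2,3,4$ and six items, naming each item by its two users:

$$\mathcal G:\ 12,\ 13,\ 14,\ 23,\ 24,\ 34\qquad\qquad \mathcal G':\ 12,\ 12,\ 23,\ 34,\ 34,\ 41.$$

In both graphs, every user has three items and every item has two users. By induction, each round of 1-WL gives one color to all eight users and one to all twelve items. Hence it distinguishes neither the graphs nor their users.

Let $u$ be a user of $\mathcal G$ and $u'$ a user of $\mathcal G'$. With equal initial embeddings, their neighborhoods are subtree-isomorphic, since both have degree three. They are not bipartite-subgraph-isomorphic, since $u$ has three nodes at distance two and $u'$ has two.

Write $s_r$ for the similarity of two items with $r$ common users. For JC, SC, CN and LHN, the pair $(s_1,s_2)$ is $(\frac13,1)$, $(\frac1{\sqrt3},\sqrt2)$, $(1,2)$ and $(\frac14,\frac12)$, so $s_1<s_2$ in each case. Listing the three items of each user gives

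$$3\phi_u=(s_2+2s_1,\ s_2+2s_1,\ s_2+2s_1),\qquad 3\phi_{u'}=(2s_2+s_1,\ 2s_2+s_1,\ s_2+2s_1).$$

The weights $a_{ij}$ at a node are a positive multiple of its CIRs. This gives **$A_2$:** *the three weights at a user are all equal in $\mathcal G$, and are not all equal in $\mathcal G'$.*

## 3 Expressiveness of Collaboration-Aware Graph Convolutional Networks

### 3.1 Collaboration-Aware Graph Convolution beyond 1-WL

We now state Theorem 2 of [13] with its quantifiers written out.

**Theorem 1.** *For every $N$, there are an MLP $g$ and an integer $K$ such that the network $M$ with any number $L\ge K$ of layers (2) has the following properties.*

1. *Among bipartite graphs with at most $N$ nodes, $M$ distinguishes any two graphs, and any two nodes, that 1-WL distinguishes.*
2. *$M$ distinguishes $\mathcal G$ from $\mathcal G'$, and each user of $\mathcal G$ from each user of $\mathcal G'$. Thus it distinguishes subtree-isomorphic, non-bipartite-subgraph-isomorphic neighborhoods that 1-WL cannot.*

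*Proof.* Work in the disjoint union of $\mathcal G$, $\mathcal G'$ and one copy of each bipartite graph with at most $N$ nodes. Taking the union changes no weight, color or embedding. Let $n$ be its number of nodes.

Give each node a vector $\mathbf z_i$, initially empty, and write

$$X_i=\{\!\{(a_{ij},\mathbf z_j): j\in\mathcal N_i\}\!\}$$

for its current messages. While some nodes $p,q$ have $\mathbf z_p=\mathbf z_q$ but $X_p\ne X_q$, take a neuron $\nu$ for $X_p,X_q$ from Lemma 1, and append the coordinate $\sum_{\mathbf x\in X_i}\nu(\mathbf x)$ to every $\mathbf z_i$ simultaneously. Each step separates $p$ from $q$ and merges nothing, so the number of distinct vectors grows. The process therefore stops after $K<n$ steps, with

$$\mathbf z_p=\mathbf z_q\ \Longrightarrow\ X_p=X_q. \tag{3}$$

Let $\nu_1,\dots,\nu_K$ be the chosen neurons, and place them side by side:

$$g(a,\mathbf e)=\big(\nu_1(a),\ \nu_2(a,e_1),\ \dots,\ \nu_K(a,e_1,\dots,e_{K-1})\big),\qquad \mathbf e\in\mathbb R^K.$$

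This is an MLP with one hidden layer and the identity as its output layer. If $\mathbf e^l$ agrees with $\mathbf z$ in the first $r-1$ coordinates at every node, then by construction $\mathbf e^{l+1}$ agrees with $\mathbf z$ in the first $r$. Hence $\mathbf e^L=\mathbf z$ for all $L\ge K$, whatever the initial embeddings are.

For property 1, we show by induction that $c_i^l$ is a function of $\mathbf z_i$. This is clear for $l=0$. If it holds for $l$ and $\mathbf z_p=\mathbf z_q$, then $c_p^l=c_q^l$, and by (3) the multisets of neighboring colors also agree. So $c_p^{l+1}=c_q^{l+1}$. Thus equal embeddings force equal colors, and equal multisets of embeddings force equal multisets of colors.

For property 2, let $u'$ be a user of $\mathcal G'$. By $A_2$, it receives three messages whose weights are not all equal, and no node of $\mathcal G$ does. By (3), no node of $\mathcal G$ has the embedding $\mathbf z_{u'}$. ∎

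### 3.2 Model Architecture and Complexity

The same argument handles the other ways of setting up the model.

**Width and depth.** The proof applies to any finite collection of graphs. With $n$ nodes in total, it uses fewer than $n$ neurons.

It can also match $l$ rounds of 1-WL with $l$ layers. Run the process in phases, keeping the multisets $X_i$ frozen during a phase and ending the phase when (3) holds for them. Every neuron still splits a class, and it reads only coordinates from earlier phases. Hence $l$ layers compute the first $l$ phases, and the induction above shows that these coordinates determine $c^l$.

**Mean-pooling.** The models of [13] output $\frac1{L+1}\sum_{l=0}^L\mathbf e_i^l$. In our network this tends to $\mathbf z_i$ as $L\to\infty$. For large $L$, nodes with different $\mathbf z_i$ therefore have different pooled embeddings, and both properties persist.

**Scalar gates.** Theorem 1 also holds when the convolution is exactly Eq. (1), preceded by a node-wise ReLU transformation:

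$$\mathbf e_i^{l+1}=\sum_{j\in\mathcal N_i}g(a_{ij},b_{ij})\,\mathrm{ReLU}(\mathbf W\mathbf e_j^l-\mathbf t).$$

Let $a_0=\gamma_u/3$, which is the mean weight at every user $u$ of $\mathcal G$ or $\mathcal G'$. Take the MLP $g(a,b)=1+\varepsilon\max(0,a-a_0)$, with $\varepsilon>0$ so small that $g<1+1/n$ on all edges. Now let $X_i$ place mass $g(a_{ij},b_{ij})$ on $\mathbf z_j$ for each $j\in\mathcal N_i$. Lemma 1 and its proof hold unchanged for positive real masses. The process again gives (3), and its neurons form $\mathbf W$ and $\mathbf t$.

The total mass of $m$ neighbors lies in $[m,m+1)$. Equal masses thus give equal neighbor counts, and property 1 follows as before. The total mass is at most $3$ at every node of $\mathcal G$, and by $A_2$ it exceeds $3$ at every user of $\mathcal G'$. This gives property 2.

**Labeled nodes.** Suppose 1-WL starts from given label vectors on a finite collection of graphs. Store the labels in extra coordinates that each layer copies unchanged, and start the process with $\mathbf z_i$ equal to the label of $i$. The rest of the proof is the same. Some access to a node's own state is necessary here, as Appendix A.2 shows.

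## 4 Related Work

**GNNs and the 1-WL Test.** Xu et al. [15] and Morris et al. [10] showed that message-passing can match 1-WL. The former use injective encodings and universal approximation, and Grohe [7] obtains a single recurrent network for graphs of bounded order from such encodings. The latter maintain linear independence, an approach refined by Geerts et al. [6].

Amir et al. [1] use analytic activations, and Bravo et al. [3] simplify their proof. These two works achieve one-dimensional embeddings and graph-independent parameters. The theorem of [13] makes no claim about network size, and our proof does not provide these features. Theorem 1 itself is due to [13], which adapts the structural edge weights and proof scheme of Wijesinghe and Wang [14].

**Separation and Partition Refinement.** The ingredients of our proof have precedents. The statement of Lemma 1 is a finite case of Cybenko's discriminatory property [5], which [1] derives from universal approximation. Our proof of it uses the classical fact that a farthest point of a set is exposed by a hyperplane. Splitting classes until they are stable is standard partition refinement [11]. Computing coordinates in order with one shared layer follows Barceló et al. [2], who assign a coordinate to each subformula of a logical formula. Our contribution is to combine these ideas so that the hash is no longer needed.

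**Limits of Graph Convolution.** Cai et al. [4] study several notions of expressiveness for recommendation. Walk counts are known to be weaker than 1-WL [9, 12], and [6] shows that the treatment of a node's own features matters for graph convolutions. The appendix gives examples of both effects for CAGC.

## 5 Conclusion

We proved that CAGC with an MLP is strictly more expressive than 1-WL by adding one neuron for each collision. When no collision remains, equal embeddings imply equal messages. The embeddings in those messages recover the 1-WL colors, and the weights separate two ten-node graphs on which 1-WL fails. Like the original theorem, ours concerns the existence of suitable parameters and makes no claim that training finds them.

## A Appendix

The following examples show that two stronger readings of the theorem are false.

### A.1 Necessity of a Nonlinearity

**Proposition 1.** *There are two bipartite graphs that 1-WL distinguishes, but that no stack of layers (1) distinguishes from constant initial embeddings, for any $g$.*

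*Proof.* Start with the cycle $u_0v_0u_1v_1\cdots u_{11}v_{11}$, with indices modulo 12. Call $v_k$ *long* if $k\equiv1,2\pmod4$, and *short* otherwise. Attach a pendant path with two edges to each long node, and one with one edge to each short node. The number $m_k$ of long neighbors of $u_k$ is $0,1,2,1$ for $k\equiv0,1,2,3\pmod 4$.

Add three hubs, each joined to the nodes $u_k$ in one of the following index sets:

$$\mathcal H:\ \{0,3,6,9\},\ \{1,4,7,10\},\ \{2,5,8,11\};\qquad \mathcal H':\ \{0,2,4,6\},\ \{5,7,9,11\},\ \{1,3,8,10\}.$$

The 1-WL test recognizes hubs by their degree four, and long nodes by their degree three and their neighbor of degree two. It therefore determines $m_k$. Only $\mathcal H'$ has a hub whose neighbors all have $m_k=1$, so it distinguishes the graphs.

No index set contains consecutive indices, so neither graph has a 4-cycle. Hence $(a_{ij},b_{ij})$ depends only on $d_j$ and the multiset of degrees in $\mathcal N_i$. We claim that at every layer, with the same values in both graphs:

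- all hubs have one embedding;
- the embeddings of $v_k$ and of the successive nodes on its path depend only on whether $v_k$ is long;
- the embedding of $u_k$ is $\boldsymbol\alpha+m_k\boldsymbol\beta$, for vectors $\boldsymbol\alpha,\boldsymbol\beta$ independent of $k$.

These statements hold initially. A layer preserves the first because the $m_k$ sum to $4$ around every hub. It preserves the second because $m_k+m_{k+1}$ is $3$ for long $v_k$ and $1$ for short $v_k$. It preserves the third because every $u_k$ has neighbor degrees $3,3,4$ and receives messages from one hub, $m_k$ long nodes and $2-m_k$ short nodes. Corresponding nodes of the two graphs thus have equal embeddings at every layer. ∎

### A.2 Necessity of a Node's Own State for Labeled Graphs

**Proposition 2.** *There are two labeled bipartite graphs that 1-WL distinguishes and that have the following property. If $\mathbf e_i^0$ is the label of $i$ and each $\mathbf e_i^{l+1}$ is a function of $\{\!\{(a_{ij},b_{ij},\mathbf e_j^l):j\in\mathcal N_i\}\!\}$ alone, then both graphs have the same multiset of sequences $(\mathbf e_i^0,\mathbf e_i^1,\dots)$.*

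*Proof.* The graphs $\mathcal H^+$ and $\mathcal H^-$ each consist of three hexagons, indexed by $h\in\mathbb Z_3$. Each hexagon has users labeled $x_0,x_1,x_2$ and items labeled $y_0,y_1,y_2$, where the six labels are distinct. In hexagon $h$ of $\mathcal H^\pm$, user $x_r$ is opposite item $y_{h\pm r}$ and adjacent to the other two items.

After one round, the color of a node determines its own label and its opposite's label. After two rounds, it determines all three opposite pairs in its hexagon. No map $r\mapsto h+r$ equals a map $r\mapsto h'-r$, so 1-WL distinguishes the graphs.

By symmetry, all edges carry the same weights. The label of a node's opposite determines the labels of its neighbors, and the node's own label determines the labels of its neighbors' opposites. By induction, an embedding is therefore a function of the node's own label at even layers and of its opposite's label at odd layers. These functions are the same in both graphs. Each pair $(x_r,y_{r'})$ is opposite exactly once in each graph, so the multisets of sequences agree. ∎
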